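\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A short proof of the consistency of Delaunay outlyingness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delaunay outlyingness scores an observation by the geometric mean of the lengths of its Delaunay edges. Heikkil\"a proved that it asymptotically separates a sample drawn from a compact strictly convex set from finitely many points outside the set. We give a short, self-contained proof of this theorem. The geometric part consists of shrinking an empty ball and passing to one convergent subsequence. The argument applies to every dense sequence of observations, so it also improves the convergence in probability of the original result to almost sure convergence.
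\end{abstract}

\emph{Running headline:} Consistency of Delaunay outlyingness

\section{Introduction}

Informally, an observation is outlying when its neighbours are far away. \citet{heikkila} made this precise by taking the neighbours from the Delaunay triangulation of the data, and proved that the resulting score is consistent: the scores of a sample from a compact strictly convex set tend to zero uniformly, while those of finitely many points outside the set stay bounded away from zero.

The difficulty is to show that all Delaunay edges of the sample become short, including those near the boundary, whose empty balls can be very large. The original proof, the only one known to us, first bounds the depth of the midpoint of a long chord uniformly from below. It then covers the set with balls of a matching radius and treats two cases, according to whether the centre of the empty ball lies in the set. A second covering, by cubes, controls the nearest neighbours.

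In this paper, we dispense with the uniform bound, the two cases and both coverings. We shrink the empty ball of a long edge to a fixed radius, keeping the midpoint of the edge inside it. If long edges persisted, a limit of these balls would touch the set from outside at the midpoint of a chord, which strict convexity forbids. The same lemma then takes care of the nearest neighbours.

The reduction to the longest edge, the use of midpoints and the final estimate of the geometric mean are due to \citet{heikkila}. Empty balls go back to \citet{delaunay}, and passing to a smaller empty ball is a familiar way to control simplices away from the boundary (cf.\ \citet[Section 3.2.2]{bdg}). For uniformly distributed points there are quantitative results on the longest Delaunay edge (see \citet{bey} for a Poisson process, \citet{kozma} for a disk and \citet{arkin} for a ball in any dimension). Our proof uses no result from these works.

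Section \ref{sec::outlyingness} recalls the definitions and Section \ref{sec::theory} states the results. Two examples follow in Section \ref{sec::examples}, and Section \ref{sec::discussion} concludes. The complete proofs are in the Appendix.

\section{Delaunay outlyingness}\label{sec::outlyingness}

We write $d$ for the Euclidean distance between points or sets in $\mathbb{R}^k$, and $B(c,r)$ for the open ball with centre $c$ and radius $r$. Throughout this section, $S \subset \mathbb{R}^k$ is a finite set with at least two points.

\begin{definition}\label{def::delaunay}
Distinct points $x,y \in S$ are adjacent in the Delaunay triangulation $\mathcal{DT}(S)$ if they lie on the boundary of an open ball that contains no point of $S$. Such a ball is called empty.
\end{definition}

\noindent
The centres of these balls are exactly the common points of the Voronoi cells of $x$ and $y$, so this is the definition used by \citet{heikkila}. It makes sense whether or not $S$ is in general position, and we do not need that assumption. Every point has at least one adjacent point (see Lemma \ref{lemma::adjacency}).

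\begin{definition}
Let $N(x)$ be the set of points adjacent to $x$ in $\mathcal{DT}(S)$. The Delaunay outlyingness of $x \in S$ is
\begin{equation*}
f_S(x) = \Bigg( \prod_{y \in N(x)} d(x,y) \Bigg)^{1/|N(x)|}.
\end{equation*}
\end{definition}

\section{A consistency property}\label{sec::theory}

\begin{definition}
A compact set $K \subset \mathbb{R}^k$ with more than one point is strictly convex if the open segment between any two distinct points of $K$ lies in the interior of $K$.
\end{definition}

Given a sequence $X_1, X_2, \dots$ in $K$, let $U_n = \{X_1, \dots, X_n\}$ and, once $U_n$ has at least two points, let $\Lambda_n$ be the length of the longest edge of $\mathcal{DT}(U_n)$. The geometric content of the theorem is the following deterministic statement.

\begin{lemma}\label{lemma::edges}
Let $K \subset \mathbb{R}^k$ be a compact strictly convex set and let $X_1, X_2, \dots \in K$ be dense in $K$. Then $\Lambda_n \to 0$.
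\end{lemma}

\noindent
From it we obtain Theorem 1 of \citet{heikkila}, with a stronger mode of convergence.

\begin{theorem}\label{thm::consistency}
Let $K \subset \mathbb{R}^k$ be a compact strictly convex set and let $X_1, X_2, \dots$ be i.i.d.\ $K$-valued random variables whose density is nonzero on $K$. Let $F \subset \mathbb{R}^k$ be finite, with $d(F,K) > 0$. There is a constant $\delta > 0$ such that
\begin{equation*}
f_{U_n \cup F}(x) > \delta
\end{equation*}
for all $n$ and all $x \in F$. Moreover,
\begin{equation*}
\gamma_n = \max_{u \in U_n} f_{U_n \cup F}(u) \to 0
\end{equation*}
almost surely, and hence in probability.
\end{theorem}

\section{Examples}\label{sec::examples}

The two examples below illustrate Lemma \ref{lemma::edges}. Neither is used in the proofs.

\subsection{The unit ball}

When $K$ is the closed unit ball, the shrinking step gives an explicit bound. Let $h_n = \max_{z \in K} d(z,U_n)$, and consider an edge of $\mathcal{DT}(U_n)$ with length $\ell > 2h_n$ and midpoint $a$. For $h_n < r \leq \ell/2$, the point $a$ lies in an empty ball of radius $r$, as in \eqref{eq::shrunk} below. Its centre is outside $K$ because $r > h_n$, so $1 - \|a\| < r$. By the parallelogram law,
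\begin{equation*}
\ell^2/4 \leq 1 - \|a\|^2 \leq 2(1-\|a\|) < 2r.
\end{equation*}
Letting $r \downarrow h_n$ gives $\ell^2 \leq 8h_n$. An edge with $\ell \leq 2h_n$ also satisfies this, as $\ell \leq 2$. Thus $\Lambda_n \leq \sqrt{8h_n}$.

\subsection{A square}

Convexity alone is not enough for the lemma. Let $K = [-1,1] \times [0,2]$, $X_1 = (-1,0)$ and $X_2 = (1,0)$, and let $X_3, X_4, \dots$ be a dense sequence of interior points. For each $n \geq 2$, the ball with centre $(0,-t)$ and with $X_1, X_2$ on its boundary is empty when $t$ is large. Hence $\Lambda_n \geq 2$.

\section{Discussion}\label{sec::discussion}

Randomness enters the proof only to make the observations dense in $K$. The conclusion of Theorem \ref{thm::consistency} therefore holds for any $K$-valued process whose sample sequence is almost surely dense in $K$, for instance a stationary ergodic sequence whose marginal distribution has support $K$. Neither independence nor a density is needed. Like the original argument, ours gives no rate of convergence for a general $K$.

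\begin{thebibliography}{9}

\bibitem[Arkin et~al.(2015)]{arkin}
Arkin, E.~M., A.~Fern\'andez Anta, J.~S.~B. Mitchell, and M.~A. Mosteiro (2015).
Probabilistic bounds on the length of a longest edge in Delaunay graphs of random points in $d$-dimensions.
\emph{Computational Geometry}, 48:134--146. arXiv:1106.4927.

\bibitem[Bern et~al.(1991)]{bey}
Bern, M., D.~Eppstein, and F.~Yao (1991).
The expected extremes in a Delaunay triangulation.
\emph{International Journal of Computational Geometry \& Applications}, 1:79--91.

\bibitem[Boissonnat et~al.(2013)]{bdg}
Boissonnat, J.-D., R.~Dyer, and A.~Ghosh (2013).
The stability of Delaunay triangulations. arXiv:1304.2947.

\bibitem[Delaunay(1934)]{delaunay}
Delaunay, B. (1934).
Sur la sph\`ere vide.
\emph{Bulletin de l'Acad\'emie des Sciences de l'URSS}, no.~6, 793--800.

\bibitem[Heikkil\"a(2018)]{heikkila}
Heikkil\"a, M. (2018).
Nonparametric geometric outlier detection. arXiv:1811.05169.

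\bibitem[Kozma et~al.(2004)]{kozma}
Kozma, G., Z.~Lotker, M.~Sharir, and G.~Stupp (2004).
Geometrically aware communication in random wireless networks.
In \emph{Proceedings of the 23rd ACM Symposium on Principles of Distributed Computing}.

\end{thebibliography}

\section*{Appendix: Proofs}

We first record two standard consequences of Definition \ref{def::delaunay}.

\begin{lemma}\label{lemma::adjacency}
Let $S \subset \mathbb{R}^k$ be finite and let $x,y \in S$ be distinct.
\begin{enumerate}
\item[(i)] If $x,y$ are adjacent in $\mathcal{DT}(S)$ and $x,y \in T \subset S$, they are adjacent in $\mathcal{DT}(T)$.
\item[(ii)] If $y$ is a nearest neighbour of $x$ in $S$, then $x,y$ are adjacent in $\mathcal{DT}(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) An empty ball stays empty when points are removed. (ii) The open ball with diameter $xy$ omits $x$, and all of its points are closer to $x$ than $y$ is, so it is empty.
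\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma::edges}]
Suppose not. Then there is $r > 0$ such that, for infinitely many $n$, $\mathcal{DT}(U_n)$ has an edge $\{x_n,y_n\}$ of length at least $2r$. An empty ball of this edge has radius at least $r$ and contains the midpoint $a_n = (x_n+y_n)/2$. Shrink it by a homothety centred at $a_n$ to a ball $B(c_n,r)$. The new ball contains $a_n$ and, by convexity, lies in the old one. Thus
\begin{equation}\label{eq::shrunk}
d(c_n,a_n) < r \leq d(c_n,X_i) \qquad \text{for all } i \leq n.
\end{equation}
In particular, the centres $c_n$ are bounded. Along a subsequence, $(x_n,y_n,c_n) \to (x,y,c)$, where $x,y \in K$ and $d(x,y) \geq 2r$. Put $a = (x+y)/2$. Taking the limit in \eqref{eq::shrunk} for each fixed $i$, and using that the $X_i$ are dense in $K$, we get
\begin{equation*}
d(c,a) \leq r \leq d(c,z) \qquad \text{for all } z \in K.
\end{equation*}
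So $c \notin K$, and $a$ is a point of $K$ nearest to $c$. But $a$ is an interior point of $K$ by strict convexity, so a small step from $a$ towards $c$ stays in $K$ and comes nearer to $c$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm::consistency}]
Choose $\delta > 0$ smaller than $d(F,K)$ and than every distance between distinct points of $F$. Each edge at a point $x \in F$ is longer than $\delta$, so $f_{U_n \cup F}(x) > \delta$.

The interior of $K$ is dense in $K$, so an open ball that meets $K$ has positive probability and almost surely contains some $X_i$. Applying this to the countably many balls with rational centre and radius shows that the $X_i$ are almost surely dense in $K$. On this event, $\Lambda_n \to 0$ by Lemma \ref{lemma::edges}.

Let $n$ be so large that $\Lambda_n < \delta$, and let $u \in U_n$. In $\mathcal{DT}(U_n \cup F)$, let $u$ be adjacent to $s$ points of $U_n$ and to $j \leq |F|$ points of $F$. By Lemma \ref{lemma::adjacency}(ii), a nearest neighbour of $u$ in $U_n$ is at distance at most $\Lambda_n < d(F,K)$. It is therefore also a nearest neighbour in $U_n \cup F$, and (ii) gives $s \geq 1$. By Lemma \ref{lemma::adjacency}(i), the $s$ edges to $U_n$ have length at most $\Lambda_n$. The other $j$ edges have length at most $\Delta = \mathrm{Diam}(K \cup F)$. Since $\Lambda_n \leq \Delta$ and $s/(s+j) \geq 1/(1+|F|)$,
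\begin{equation*}
f_{U_n \cup F}(u) \leq \left( \Lambda_n^{s} \Delta^{j} \right)^{1/(s+j)} = \Delta \left( \frac{\Lambda_n}{\Delta} \right)^{s/(s+j)} \leq \Delta \left( \frac{\Lambda_n}{\Delta} \right)^{1/(1+|F|)}.
\end{equation*}
The last expression does not depend on $u$ and tends to zero. Hence $\gamma_n \to 0$ almost surely.
\end{proof}

\end{document}
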